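# The Sharp Convergence Guarantee for the Dennis–Wolkowicz Method on Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Han proved that the Dennis–Wolkowicz method with Wolfe steps satisfies $\liminf\|g_k\|=0$ on a convex $C^2$ function that is bounded below and has bounded Hessian on the initial level set. Under the same assumptions we prove that the sequence $\min_{j\le k}\|g_j\|$ is square summable, with an explicit bound. The result covers an interval of Broyden updates that also contains the BFGS and Hoshino updates. When all Wolfe steps are allowed, it is sharp in two ways. Every positive nonincreasing square-summable sequence is a lower bound for the gradient norms of some run in two variables. In three variables, there are runs with $\limsup\|g_k\|=1$.

**Keywords:** quasi-Newton methods, Dennis–Wolkowicz update, Wolfe conditions, rate of convergence

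## 1. Introduction

To minimize a function $f$ on $\mathbb R^n$, a method of the Broyden family takes steps
$$s_k=x_{k+1}-x_k=-\lambda_kB_k^{-1}g_k,\qquad g_k=\nabla f(x_k),\quad \lambda_k>0 .$$
Write $y_k=g_{k+1}-g_k$ and
$$a_k=y_k^TB_k^{-1}y_k,\qquad b_k=y_k^Ts_k,\qquad h_k=s_k^TB_ks_k,\qquad v_k=\frac{y_k}{b_k}-\frac{B_ks_k}{h_k}.$$
Starting from a symmetric positive definite $B_1$, the matrices are given by
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{h_k}+\frac{y_ky_k^T}{b_k}+(1-\phi_k)h_kv_kv_k^T. \tag{1}$$
The values $\phi_k=1$ and $\phi_k=0$ give BFGS and DFP. The updates of Dennis and Wolkowicz (DW) [5] and of Hoshino [9] use
$$\phi_k^{DW}=\frac1{b_k/h_k+1-b_k^2/(a_kh_k)},\qquad \phi_k^{H}=\frac{h_k}{h_k+b_k}.$$

Powell [13] established global convergence of BFGS with Wolfe steps on convex functions. Byrd, Nocedal and Yuan [3] extended this to parameters in $(0,1]$ that stay away from zero. DFP itself can fail even on uniformly convex functions [10]. The DW parameter can exceed one and can approach zero, so it needs its own analysis. Han and Liu [8] treated uniformly convex functions, and Liu and Han [11, Theorem 4] proved $\liminf\|g_k\|=0$ for convex ones. The latter proof is by contradiction and gives no rate.

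The closest quantitative result known to us concerns BFGS. Ding, Jin, Yang and Zhou [6] show that
$$m_k:=\min_{1\le j\le k}\|g_j\|$$
is $O(k^{-1/2})$ for convex functions that are bounded below and have Lipschitz gradient. Their matching example for $T$ iterations has dimension $T+1$, so it does not determine the possible decay along one infinite run.

We determine that decay for all updates with
$$\phi_k^H\le\phi_k\le\max\{1,\phi_k^{DW}\}, \tag{2}$$
an interval containing the DW, BFGS and Hoshino parameters. Under the assumptions of [11], we prove the following.

* Every run with Wolfe steps has $\sum m_k^2<\infty$, and hence $m_k=o(k^{-1/2})$ (Theorem 2).
* Given a positive nonincreasing sequence with $\sum\epsilon_k^2<\infty$, some run on a function of two variables has $m_k\ge\epsilon_k$ for all $k$ (Theorem 3).
* For each of DW, BFGS and Hoshino, some run on a function of three variables has $\limsup\|g_k\|=1$ (Theorem 4). Thus the lower limit in [11] cannot be replaced by a limit.

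The examples satisfy the strong Wolfe conditions. Their stepsizes are part of the construction and are not claimed to come from a particular line search routine.

Section 2 collects known facts, Section 3 estimates one update, and Section 4 proves the rate. Section 5 contains the examples.

## 2. Preliminaries

We keep the hypothesis of [11].

**Assumption H.** The function $f$ is convex and of class $C^2$, $f_{\inf}:=\inf f>-\infty$, and $\|\nabla^2f(x)\|\le M$ whenever $f(x)\le f(x_1)$.

Put $f_k=f(x_k)$ and $\delta_k=-g_k^Ts_k$. For fixed $0<c_1\le c_2<1$, the Wolfe conditions are
$$f_k-f_{k+1}\ge c_1\delta_k,\qquad g_{k+1}^Ts_k\ge-c_2\delta_k. \tag{3}$$
The strong conditions also require $g_{k+1}^Ts_k\le c_2\delta_k$. We consider infinite runs, since a run with $g_k=0$ stops at a minimizer. While $B_k$ is positive definite,
$$b_k\ge(1-c_2)\delta_k>0,\qquad B_ks_k=-\lambda_kg_k,\qquad h_k=\lambda_k\delta_k,\qquad b_k^2\le a_kh_k. \tag{4}$$

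**Lemma 1** (Powell [13]). *Under Assumption H, $\|y_k\|^2\le Mb_k$.*

**Lemma 2** (see [1]). *The update (1) satisfies*
$$\frac{\det B_{k+1}}{\det B_k}=\phi_k\frac{b_k}{h_k}+(1-\phi_k)\frac{a_k}{b_k}.$$

We use the potential of Byrd and Nocedal [2], scaled as in [6]:
$$\Psi_k=\operatorname{Tr}(B_k/M)-n-\ln\det(B_k/M)\ge0 .$$

## 3. Estimates for one update

In this section Assumption H, (2) and (3) hold. Unlike [11, Section 3], we assume no lower bound on $\|g_k\|$. We drop the index $k$, write $B_+=B_{k+1}$, and put $\tau=b/h$. For DW, the next bound is contained in [11, Lemmas 5 and 8].

**Lemma 3.** *The matrix $B_+$ is positive definite, and $\det B_+/\det B\ge\tau^2/(1+\tau)$.*

**Proof:** Since $a/b\ge b/h$, the ratio in Lemma 2 is nonincreasing in $\phi$. At $\phi=1$ it equals $\tau$. At $\phi=\phi^{DW}$ it equals $\phi^{DW}a/h$, where $\phi^{DW}\ge1/(1+\tau)$ and $a/h\ge\tau^2$. This gives the bound.

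As a rank-one modification of the positive definite BFGS matrix, $B_+$ has at most one nonpositive eigenvalue. Its determinant is positive, so it has none. □

**Lemma 4.**
$$\operatorname{Tr}B_+\le\operatorname{Tr}B+3M-\frac{\|Bs\|^2}{h+2b}.$$

**Proof:** The right side of (1) decreases with $\phi$ in the semidefinite order. Evaluating it at $\phi^H$ gives
$$B_+\preceq B+\frac{2yy^T}{b}-\frac{(Bs+y)(Bs+y)^T}{h+b}.$$
By the Cauchy–Schwarz inequality,
$$\frac{\|Bs\|^2}{h+2b}\le\frac{\|Bs+y\|^2}{h+b}+\frac{\|y\|^2}{b}.$$
Take traces and apply Lemma 1. □

**Theorem 1.** *With $\kappa=256M/(c_1(1-c_2))$, every step satisfies*
$$\Psi_{k+1}\le\Psi_k-1+\kappa\,\frac{f_k-f_{k+1}}{\|g_k\|^2}.$$

**Proof:** Put $u=(\tau(1+2\tau))^{-1/2}$ and $r=M\delta/((1-c_2)\|g\|^2)$. By (4), $\lambda\ge(1-c_2)/\tau$, so
$$\frac{\|Bs\|^2}{M(h+2b)}=\frac{\lambda\|g\|^2}{M\delta(1+2\tau)}\ge\frac{u^2}{r}.$$
Lemmas 3 and 4 give
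$$\Psi_{k+1}-\Psi_k\le3-u^2/r+\ln\tau^{-1}+\ln(1+\tau^{-1}).$$
From $\tau^{-2}=u^2\tau^{-1}+2u^2$ we get $\tau^{-1}\le u^2+\sqrt2u$. Hence
$$\ln\tau^{-1}\le\ln(\sqrt2u)+u/\sqrt2,\qquad \ln(1+\tau^{-1})\le2u .$$
Also $4+\ln(\sqrt2u)\le\sqrt2e^3u$, and $\sqrt2e^3+1/\sqrt2+2<32$. Therefore
$$\Psi_{k+1}-\Psi_k\le-1+32u-u^2/r\le-1+256r .$$
The first inequality in (3) completes the proof. □

## 4. Convergence analysis

**Theorem 2.** *Let Assumption H hold, let $B_1$ be any symmetric positive definite matrix, and let the parameters and steps satisfy (2) and (3). With $K=\lceil\Psi_1\rceil$,*
$$\sum_{k>K}\ \min_{j\le k}\|g_j\|^2\le\frac{256M}{c_1(1-c_2)}\,(f_1-f_{\inf}). \tag{5}$$
*In particular, $m_k^2\le\kappa(f_1-f_{\inf})/(k-K)$ for $k>K$, and $m_k=o(k^{-1/2})$.*

**Proof:** Let $q_j=\kappa(f_j-f_{j+1})/\|g_j\|^2$. Summing Theorem 1 gives
$$\sum_{j=1}^kq_j\ge\max\{0,k-K\}. \tag{6}$$
Thus all partial sums of $q_j-\mathbf 1_{j>K}$ are nonnegative. The weights $m_j^2$ are nonnegative and nonincreasing, so summation by parts yields
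$$\sum_{j=K+1}^km_j^2\le\sum_{j=1}^kq_jm_j^2\le\kappa(f_1-f_{k+1}).$$
This proves (5). The other assertions follow from the monotonicity of $m_k$. □

For $B_1=MI$ we have $K=0$, and (5) does not depend on the dimension. We have not optimized the factor 256. For BFGS alone it can be removed by using [6, Lemmas 2.1 and 2.3] in place of Theorem 1.

The telescoping argument of [6] now also gives their rate for function values throughout the interval (2).

**Corollary 1.** *Suppose in addition that $f_k-f_{\inf}\le R\|g_k\|$ for all $k$, as is the case when the initial level set has diameter at most $R$. Then $f_{k+1}-f_{\inf}\le\kappa R^2/(k-K)$ for $k>K$.*

**Proof:** With $\Delta_j=f_j-f_{\inf}$, we have $q_j\le\kappa R^2(\Delta_{j+1}^{-1}-\Delta_j^{-1})$. Insert this into (6). □

## 5. Worst-case examples

As in the counterexamples of [4, 10, 12], we prescribe a run first and fit a function to it afterwards. Fix
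$$\theta=\max\{c_1,\tfrac12\},\qquad \sigma=\tfrac12(1-\theta),\qquad L=8/\sigma,\qquad c_0=\min\{\tfrac1{16},\tfrac{c_2}2\}.$$

### 5.1. Prescribed runs

In a *prescribed run* we choose $\delta_k>0$, which determines $s_k$, and then choose $g_{k+1}$. We update $B_k$ by (1) and set $f_{k+1}=f_k-\theta\delta_k$. Write
$$\Gamma_{il}=g_i^Ts_l/\delta_l .$$
The strong Wolfe conditions hold if $|\Gamma_{l+1,l}|\le c_2$ for all $l$. For $i<j$ define
$$\begin{aligned}
D^+_{ij}&=f_j-f_i-g_i^T(x_j-x_i)=\sum_{l=i}^{j-1}\delta_l(-\Gamma_{il}-\theta),\\
D^-_{ij}&=f_i-f_j-g_j^T(x_i-x_j)=\sum_{l=i}^{j-1}\delta_l(\Gamma_{jl}+\theta).
\end{aligned} \tag{7}$$
The next lemma adds a smoothing step to the convex interpolation of Taylor, Hendrickx and Glineur [14].

**Lemma 5.** *Let a prescribed run have bounded gradients and $\sum\delta_k<\infty$. Suppose that, for all $i<j$,*
$$D^\pm_{ij}\ge\|g_i-g_j\|^2/L,\qquad D^+_{ij}\ge\sigma\delta_i,\qquad D^-_{ij}>0. \tag{8}$$
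*Suppose also that one of the following holds:*

*(a) $\|g_k\|^2\le\delta_k$ for all $k$, and $g_1^Tx_k\to-\infty$;*

*(b) $g_k^Tx_k\to+\infty$.*

*Then there is a convex $C^\infty$ function $f$, bounded below, with $\nabla^2f\preceq LI$, $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$.*

**Proof:** Put $z_k=x_k-g_k/L$ and $\ell_k(z)=f_k+g_k^T(z-x_k)+\|g_k\|^2/(2L)$. For $i\ne k$,
$$\ell_k(z_k)-\ell_i(z_k)=D-\|g_i-g_k\|^2/(2L)\ge D/2,$$
where $D=D^+_{ik}$ if $i<k$ and $D=D^-_{ki}$ otherwise. We enlarge $\{\ell_k\}$ to a countable family $\mathcal L$ of affine functions, and choose $f_*$, so that:

1. each $\ell\in\mathcal L$ has a positive gap $\inf\{\ell_k(z_k)-\ell(z_k):\ell_k\neq\ell\}$;
2. $\sup_{\ell}\ell(z)>f_*$ for every $z$;
3. for each $\varepsilon>0$ and each bounded set, only finitely many members exceed $f_*+\varepsilon$ somewhere on that set.

The functions $\ell_i$ have positive gaps by (8). In case (b), $\ell_k\to-\infty$ uniformly on bounded sets. It suffices to add the constant $\ell_0=\inf_k\ell_k(z_k)-1$ and take $f_*=\ell_0-1$.

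In case (a), take $f_*=\lim f_k$. For $i<j$ we have $\ell_j(z)\le f_i+g_j^T(z-x_i)+\|g_j\|^2/(2L)$. Since $g_j\to0$, the $\ell_j$ have property 3. Add the functions $f_*+\varepsilon_r(r+g_1^Tz)$ for $r=1,2,\dots$, where $0<\varepsilon_r\le r^{-2}$. They give property 2 and preserve property 3. Their gaps are positive for small $\varepsilon_r$, because $g_1^Tz_k\to-\infty$ and $\ell_k(z_k)\ge f_*+\theta\delta_k-\delta_k/(2L)>f_*$.

Choose positive numbers $\eta_\ell$, smaller than the gaps and tending to zero. Let $\chi$ be convex and $C^\infty$, with $\chi=0$ on $(-\infty,0]$, $\chi'>0$ on $(0,\infty)$ and $\chi(1)=1$. On $\{t>f_*\}$ the sum
$$S(z,t)=\sum_{\ell\in\mathcal L}\chi\bigl(1+(\ell(z)-t)/\eta_\ell\bigr)$$
is locally finite, smooth and convex, and $\partial_tS<0$ wherever $S>0$. It is at least one at $t=\max_\ell\ell(z)$ and vanishes for large $t$. Hence $S(z,F(z))=1$ defines a smooth function $F>f_*$. Its epigraph is $\{S\le1\}$, so $F$ is convex.

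At $(z_k,\ell_k(z_k))$, all terms other than that of $\ell_k$ vanish together with their derivatives. Thus $F(z_k)=\ell_k(z_k)$ and $\nabla F(z_k)=g_k$.

Finally let $f(x)=\min_z\{F(z)+\frac L2\|x-z\|^2\}$. The minimizer solves $z+\nabla F(z)/L=x$ and depends smoothly on $x$. So $f$ is smooth, convex and bounded below, with $\nabla^2f\preceq LI$. At $x_k$ the minimizer is $z_k$, which gives the required values and gradients. □

We say that a run in $\mathbb R^3$ is in the *state* $(g,w,p)$ at time $k$ if $g=g_k$ and
$$B_k=pp^T+ww^T/\delta'+\nu gg^T\qquad\text{for some }\delta',\nu>0. \tag{9}$$
Since $B_k$ is positive definite, the three vectors form a basis. In $\mathbb R^2$ we omit $p$. Define $d$ by $g^Td=-1$ and $w^Td=p^Td=0$.

A *move* with parameters $\delta>0$, $0<c\le c_0$ and $\rho=ct>0$ consists of the two steps
$$s_k=\delta d,\quad g_{k+1}=cg;\qquad s_{k+1}=\delta d/c,\quad g_{k+2}=\rho w .$$
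Both have $\delta_l=\delta$ and satisfy the strong Wolfe conditions. The reason that moves do not depend on $\phi_k$ is the one behind Dixon's theorem [7].

**Lemma 6.** *For any Broyden parameters that preserve positive definiteness, a move continues the prescribed run. It leads to the state*
$$g'=\rho w,\qquad w'=\rho w-cg,\qquad p'=p,$$
*with $\delta$ in place of $\delta'$.*

**Proof:** We have $B_kd=-\nu g$, so $s_k$ has the required direction. In the first step $v_k=0$, and
$$B_{k+1}=pp^T+ww^T/\delta'+(1-c)gg^T/\delta. \tag{10}$$
The next direction is therefore again $d$. In the second step $y_{k+1}=w'$, $b_{k+1}=\delta$ and $v_{k+1}=g'/\delta$. The update removes the last term of (10) and adds $w'w'^T/\delta$ and a multiple of $g'g'^T$. Since $w$ is parallel to $g'$, the result has the form (9). The new $\nu$ is positive because $B_{k+2}$ is positive definite. □

At a state, we attach coordinates to each step $l<k$ and each gradient $g_i$, $i\le k$:
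$$(G,W,P)=(g^Ts_l,\,w^Ts_l,\,p^Ts_l)/\delta_l,\qquad g_i=\alpha g+\beta w+\zeta p .$$
A move leaves $P$ and $\zeta$ unchanged and gives
$$\begin{aligned}
&\Gamma_{k+1,l}=cG, &&\Gamma_{k+2,l}=G'=\rho W, &&W'=c(tW-G),\\
&\Gamma_{ik}=-\alpha, &&\Gamma_{i,k+1}=\beta'=-\alpha/c, &&\alpha'=(t\alpha+\beta)/(ct).
\end{aligned} \tag{11}$$
The new steps have coordinates $(0,c,0)$ and $(0,1,0)$, and $\Gamma_{k+1,k}=-c$. The new gradients have coordinates $(1,-1,0)$ and $(1,0,0)$. Both *ratios* $G/W$ and $-\beta/\alpha$ are transformed by
$$x\mapsto t/(t-x). \tag{12}$$

Call step $l$ *regular* if
$$W>0,\qquad |G|\le2W,\qquad \Gamma_{jl}\ge-\tfrac14\quad(l<j\le k).$$
Call gradient $i$ *regular* if
$$\alpha\ge1-\sigma,\qquad |\beta|\le2\alpha,\qquad \Gamma_{il}\le-(1-\sigma)\quad(i\le l<k).$$
These bounds on $\Gamma$ make the corresponding terms of (7) at least $\sigma\delta_l$.

A continuation *preserves regularity* if, at its end, all new steps and gradients are regular, as are all that were regular at its start. By (11) and (12), a move with $t\ge4$ preserves regularity and multiplies the $\alpha$ of each regular gradient by at least $1/(2c)\ge8$.

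### 5.2. Square summability is sharp

**Theorem 3.** *Let $\epsilon_k>0$ be nonincreasing with $\sum\epsilon_k^2<\infty$. There are a convex $C^\infty$ function on $\mathbb R^2$, bounded below and with $\nabla^2f\preceq LI$, and points $x_k$ with $\|g_k\|\ge\epsilon_k$ for all $k$. Every Broyden method that preserves positive definiteness generates these points from $B_1=I$ with suitable strong Wolfe steps.*

**Proof:** Put $A_q=c_0^{-1}\max_{i\le q}2^{i-q}\epsilon_i$. Then $A_q/2\le A_{q+1}\le A_q$ and $\sum A_q^2<\infty$. Start with $g=A_1e_1$, $w=A_1e_2$ and $\delta'=A_1^2$. In move $q$ take
$$\delta=A_q^2,\qquad c=c_0,\qquad \rho=A_{q+1}/\|w\|.$$
By induction, $\|g\|=A_q$ and $\|w\|\le2A_q$ before move $q$. Hence $\rho\ge1/4$ and $t\ge4$, so all steps and gradients are regular.

For $i<j$ we get $D^\pm_{ij}\ge\sigma\delta_i$, while $\|g_i-g_j\|^2\le4\delta_i$. This proves (8). Both steps of move $q$ satisfy
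$$g_1^Ts_l\le-8^{q-1}A_q^2\le-A_1^2,$$
so case (a) of Lemma 5 applies. Finally, $\|g_{2q-1}\|\ge\|g_{2q}\|=c_0A_q\ge\epsilon_q\ge\epsilon_{2q-1}$. □

### 5.3. The gradients need not tend to zero

From now on $n=3$ and $\phi_k=\Phi(a_k,b_k,h_k)$. We assume that $\Phi$ is continuous on $\{a,b,h>0,\ b^2\le ah\}$ and that its update preserves positive definiteness. We call such a rule *continuous*. DW, BFGS and Hoshino are examples.

The run repeats three phases. A contraction makes $g$ and $w$ small. A loading phase makes $p$ large. In an excursion, the gradient then rises along $p$ to norm about one and returns, while $f$ hardly decreases.

All values of $\delta$ below are at most $c_0$. Call step $l$ *long* if $\Gamma_{il}\le-1/(4\delta_l^2)$ for all $i<l$. Its term in $D^+_{ij}$ is then at least one whenever $i<l<j$.

**Lemma 7** (contraction). *Suppose that all gradients are regular and $\|g\|,\|w\|\le\delta^4$ at time $k$. There is a cycle of three moves with parameter $\delta$ that has the following properties.*

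*(a) It preserves regularity and multiplies each $\alpha$ by at least 8. Its fourth step is long.*

*(b) Its gradients have norm at most $\delta$, and at its end $\|g\|,\|w\|\le\delta^4/2$.*

*(c) If step $l<k$ is regular and $g_k^Ts_l>0$, then $g_j^Ts_l\ge\frac14c_0^3\,g_k^Ts_l$ for $k<j\le k+6$. Moreover $g_{k+6}^Ts_{k+3}=4c_0\delta^{-2}$.*

**Proof:** Put $R=\delta^{-3}$ and $t_2=1+4/R$. Use in turn
$$(c,t)=(c_0,R),\qquad(c_0/R,\,t_2),\qquad(c_0,4R).$$
By (12), the ratios, including those of new steps and gradients, lie in $[0,1+3/R]$ after the first move. They lie in $[0,2R]$ after the second and in $[0,2]$ after the third. In each move $W$ stays positive, and $\alpha$ is multiplied by $(t-x)/(ct)\ge1/(2c_0)$. Together with (11), this proves (a).

The six new gradients are
$$c_0g,\quad c_0Rw,\quad c_0^2w,\quad c_0^2t_2(w-g/R),\quad c_0^3t_2(w-g/R),\quad 4c_0^3(4w-t_2g).$$
The final $w$ is the difference of the last two. These formulas give (b) and, since $W\ge G/2$, the first part of (c). Step $k+3$ has $W=1$ after the second move, so $\Gamma_{k+6,k+3}=4c_0R$. □

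Call a regular step or gradient *strongly regular* if also $|P|\le W$ or $|\zeta|\le\alpha$, respectively. A move is *fast* if $c=\delta^2$ and $\rho=\delta^{-5}$.

**Lemma 8** (loading). *Given $X\ge1$ and $\delta\le c_0$, put $J=\lceil500X^2\rceil+2$. There is $\mu=\mu(X,\delta)>0$ with the following property. Suppose that at time $k$ we have $\|g\|,\|w\|\le\mu$ and $\|p\|\ge1$, that all gradients and step $k-3$ are strongly regular, and that $g_k^Ts_{k-3}>0$. Then there is a continuation by $J$ fast moves with parameter $\delta$, ending at a time $k'$, such that:*

*(a) strong regularity is preserved, and every second step is long;*

*(b) its gradients have norm at most $\sqrt\delta/5$, and finally $\|w\|\le\sqrt\delta$ and $\|p\|\ge X$;*

*(c) $g_j^Ts_{k-3}\ge\delta^2g_k^Ts_{k-3}$ for $k<j\le k+4$; for $k+4<j\le k'$, some $l\in[j-5,j)$ has $g_j^Ts_l\ge\delta^{-2}/2$; and $g_{k'}^Ts_{k'-3}\ge\delta^{-4}/2$.*

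**Proof:** Fix $e=p/\|p\|$ at time $k$. After the first move, $\delta'=\delta$ in (9). Before each later move, replace $w,p$ by
$$\tilde w=w\cos\omega-\sqrt\delta\,p\sin\omega,\qquad \tilde p=\delta^{-1/2}w\sin\omega+p\cos\omega .$$
This does not change the matrix (9). It rotates the pair $(Z,Y)=(e^Tp,\ e^Tw/\sqrt\delta)$. We choose $\omega$ so that $\tilde Y=1/(10\rho)\le1/100$ and $\tilde Z>0$.

For small $\mu$, we have $|Y|\le1/5$ and $|e^Tg|\le\sqrt\delta/10$ before the first rotation. Each rotation and the following move give $e^Tg=\sqrt\delta/10$ and $Y\in[1/20,1/5]$. Thus $Z^2$ falls by at most $10^{-4}$ in the first rotation and rises by at least $1/500$ in each later one. Hence all rotations exist, with $|\omega|\le1/4$, and finally $Z\ge X$.

The components of $g,w,p$ orthogonal to $e$ are initially at most $\mu$. They undergo finitely many linear maps whose coefficients are bounded in terms of $\delta$. So (b) holds for small $\mu$.

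For strongly regular coordinates, a rotation leaves $G$ and $\alpha$ unchanged and gives
$$\tilde W\ge W/2,\qquad|\tilde P|\le2W/\sqrt\delta,\qquad|\tilde\beta|\le3\alpha/\sqrt\delta,\qquad|\tilde\zeta|\le2\alpha .$$
Since $t=\delta^{-7}$, the following move gives
$$G'=\rho\tilde W,\qquad W'\ge G'/2\ge|\tilde P|,\qquad \alpha'\ge\alpha/(2c)=|\beta'|/2\ge|\tilde\zeta| .$$
These estimates also hold for $\omega=0$, and they prove (a).

They also show that $G'\ge\rho W/2\ge G$. So a positive $G$ does not decrease from one state to the next, and at the intermediate point the value is $\delta^2G$. The second step of a move has $W=1$ at the end of that move, and hence $G\ge\rho/2$ one move later. These facts give (c). □

**Lemma 9** (excursion). *Let $N$ be a positive integer with $\delta=4/N^2\le c_0$. There are $X_N,C_N\ge1$ with the following property. Suppose that at time $k$ we have $\|g\|,\|w\|\le\mu\le1$ and $\|p\|\ge X_N$, that all gradients and step $k-3$ are strongly regular, and that $g_k^Ts_{k-3}>0$. Then there is a continuation by $2N+4$ strong Wolfe steps with $\delta_l=\delta$ such that:*

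*(a) at its end, all gradients, all new steps and all previously strongly regular steps are regular, and every second new step is long;*

*(b) its gradients are $g_j=g_j^0+\gamma_jp/\|p\|$, where $\|g_j^0\|\le C_N\mu$,*
$$\gamma_{k+3+i}=\min\{i,2N-i\}/N\quad(0\le i\le2N),$$
*and the other $\gamma_j$ vanish;*

*(c) the final state has $\|g\|,\|w\|\le C_N\mu$ and $\|p\|\ge1$;*

*(d) the bounds of Lemma 8(c) hold with their right sides halved.*

**Proof:** Let $g_j^0$ be the gradients produced by $N+2$ fast moves without rotations. They are combinations of $g$ and $w$ with coefficients depending only on $N$. Prescribe the gradients as in (b), with $\delta_l=\delta$. Up to time $k+3$ the two runs coincide.

A linear change of variables leaves $a_l,b_l,h_l$ and $\Gamma_{il}$ unchanged and commutes with (1). Use variables in which the state at time $k+2$ is $(e_1,e_2,e_3)$. By (10),
$$B_{k+3}=\operatorname{diag}\bigl((1-\delta^2)/\delta,\ 1/\delta,\ 1\bigr).$$
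The subsequent gradients are fixed vectors plus $\xi\gamma_je_3$, where $\xi=1/\|p\|$ is computed in the original variables. For fixed $N$, the rest of the phase therefore depends only on $\xi$. Since $\Phi$ is continuous and all $b_l$ are positive at $\xi=0$, it is well defined and continuous near $\xi=0$.

To define the final state, let $A=B-gg^T/(g^TB^{-1}g)$ at the final time. This matrix is positive semidefinite of rank two. Put
$$p'=Ae_3/\sqrt{e_3^TAe_3},\qquad w'w'^T/\delta=A-p'p'^T .$$
With the appropriate sign of $w'$, these vectors tend to those of the unperturbed state as $\xi\to0$. The third coordinate of $w'$ is exactly zero, as is that of the final gradient. Returning to the original variables gives (c), for suitable $C_N$ and small $\xi$.

It remains to check that one bound on $\xi$ gives the other assertions, whatever the earlier history. We use the coordinates at time $k+2$, where strong regularity still holds by the proof of Lemma 8.

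*Old steps.* For a strongly regular step $l<k+2$, the triple $(G,W,P)/W$ lies in a fixed compact set. The numbers $\Gamma_{jl}$ with $j\ge k+4$, and the final coordinates of the step, are linear forms in $(G,W,P)$ with coefficients continuous in $\xi$. At $\xi=0$ we have $\Gamma_{jl}\ge W$, the final $W$ is at least the present one, and the final ratio is in $(0,2)$. So these quantities change by a relative amount $o(1)$, uniformly in the step.

*Old gradients.* For $i<k+2$ the same argument applies to $(\alpha,\beta,\zeta)/\alpha$. At $\xi=0$ we have $\Gamma_{il}\le-8\alpha$ for $l\ge k+3$, and $\Gamma_{il}\le-\alpha/\delta^2$ when $l$ is a second step. The final $\alpha$ is at least $8\alpha$, and the final ratio is in $(0,2)$.

*Remaining indices.* Steps and gradients with indices at least $k+2$ give finitely many conditions. All are strict at $\xi=0$, including $|\Gamma_{l+1,l}|\le c_0<c_2$.

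The unperturbed moves satisfy the bounds of Lemma 8(c), by the last paragraph of its proof. Hence (a), (d) and the strong Wolfe conditions hold for $\xi\le1/X_N$ if $X_N$ is large enough. □

**Theorem 4.** *Fix $0<c_1\le c_2<1$ and a continuous Broyden rule, such as DW or BFGS. There is a convex $C^\infty$ function on $\mathbb R^3$ that has globally bounded Hessian and attains its minimum, and a run from $B_1=I$ with strong Wolfe steps, for which*
$$\limsup_{k\to\infty}\|g_k\|=1 .$$

**Proof:** We build the run in stages $q=1,2,\dots$, starting at times $k_q$. Put $k_0=k_1=1$, $\Lambda_0=1$ and
$$\Lambda_q=q+2\max_{i\le k_q}\|x_{k_q}-x_i\|,\qquad \eta_q=2^{-q}c_0^2\Lambda_{q-1}^{-1/2}\qquad(q\ge1).$$
The following will hold at time $k_q$:

* $\|g\|,\|w\|\le\eta_q^4$ and $\|p\|\ge1$;
* all gradients, and the steps $k_{q-1}\le l<k_q$, are regular;
* if $q\ge2$, then $g_{k_q}^Ts_{k_q-3}\ge4\Lambda_{q-1}/c_0^3$.

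For $q=1$ take $g=\eta_1^4e_1$, $w=\eta_1^4e_2$, $p=e_3$ and $\delta'=\eta_1^8$.

*Construction of stage $q$.* At time $k_q$, the numbers $\Lambda_q$ and $\eta_{q+1}$ are known. First choose $N$ so that $\delta_E=4/N^2\le c_0$ satisfies
$$(2N+4)\delta_E\le2^{-q},\qquad \delta_E^{-2}\ge16\Lambda_q/c_0^3 .$$
This fixes $X_N$, $C_N$, and the number $J$ of Lemma 8 for $X=X_N$. Next choose $\delta_L\le\delta_E$ with
$$2J\delta_L\le2^{-q},\qquad C_N\sqrt{\delta_L}\le\min\{\eta_{q+1}^4,\ \sqrt{\delta_E}/4\}.$$

Apply Lemma 7 with $\delta=\eta_q2^{-i/4}$ for $i=0,1,\dots$. The new steps have $P=0$ and the new gradients have $\zeta=0$. For each older gradient, $\zeta$ is fixed while $\alpha\to\infty$. After sufficiently many cycles, and at least one, we therefore reach a time $k$ at which all gradients and all steps $l\ge k_q$ are strongly regular, and
$$\|g\|,\|w\|\le\mu(X_N,\delta_L),\qquad g_k^Ts_{k-3}\ge\Lambda_q/\delta_L^2 .$$
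Now apply Lemma 8 with $\delta_L$, and then Lemma 9 with $\mu=\sqrt{\delta_L}$. This ends the stage and establishes the three conditions at $k_{q+1}$.

The contraction in stage $q$ contributes at most $6\eta_q/(1-2^{-1/4})$ to $\sum\delta_l$. The other two phases contribute at most $2^{-q}$ each. With parts (b) of the three lemmas, we obtain
$$\sum\delta_l<\infty,\qquad\|y_l\|^2\le\delta_l,\qquad\|g_l\|\le2,\qquad\limsup\|g_l\|=1. \tag{13}$$

*Bounds on $D^+$.* We have $\Gamma_{il}\le-(1-\sigma)$ for all $i\le l$, and any six consecutive steps include a long one. Hence $D=D^+_{ij}$ satisfies
$$D\ge\sigma\sum_{l=i}^{j-1}\delta_l,\qquad\text{and}\qquad D\ge1\ \text{ if }j-i\ge9. \tag{14}$$

*Bounds on $D^-$.* Let $g_j$ be produced by the loading or excursion of stage $q\ge1$, or by the contraction of stage $q+1$. Then $\Gamma_{jl}\ge-1/4$ for $k_q\le l<j$. By Lemmas 7(c), 8(c) and 9(d) and our choice of parameters,
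$$g_j^Ts_l\ge\Lambda_q\quad\text{for some } l\text{ with }\max\{k_q,j-9\}\le l<j .$$
For contraction cycles after the first, this uses $c_0^4\eta_{q+1}^{-2}\ge\Lambda_q$.

Consequently $D^-_{ij}$ satisfies (14) for $i\ge k_q$, and $D^-_{k_qj}\ge\Lambda_q$. For $i\le k_q$,
$$D^-_{ij}=D^-_{k_qj}+f_i-f_{k_q}+g_j^T(x_{k_q}-x_i)\ge q. \tag{15}$$
In the contraction of stage 1, the same argument with $\Lambda_0=1$ gives (14). Its first cycle contains no pair with $j-i\ge9$.

*Interpolation.* By (13), $\|g_i-g_j\|^2\le16$ for all pairs, and $\|g_i-g_j\|^2\le8\sum_{l=i}^{j-1}\delta_l$ if $j-i\le8$. Since $L=8/\sigma\ge32$, (14) and (15) imply (8). Taking $i=1$ in (15) shows that $g_j^Tx_j\to+\infty$. Case (b) of Lemma 5 now gives a function $f$ realizing the run.

It remains to make the minimum attained. From $\|g_k\|^2\le2L(f_k-\inf f)$ and (13), we get $\lim f_k>\inf f$. Choose $\inf f<u_1<u_2<\lim f_k$. Let $\psi$ be smooth, convex and nondecreasing, constant on $(-\infty,u_1]$ and equal to the identity on $[u_2,\infty)$. Then $\psi\circ f$ is convex, attains its minimum and has the same run. Its Hessian is bounded because $\|\nabla f\|^2\le2L(u_2-\inf f)$ wherever $\psi''(f)\ne0$. □

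Theorems 3 and 4 extend to higher dimensions by adding variables on which $f$ does not depend. We have not determined whether $\|g_k\|\to0$ must hold for DW under Assumption H when $n=2$.
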